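\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}{\operatorname{Proj}}

\begin{document}
\title{Sharp rates for the minimum value\\ in gradient-free optimization of additive models}
\author{Claude}
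\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an additive function of $d$ variables that is strongly convex or satisfies the Polyak-{\L}ojasiewicz condition, has $\beta$-H\"older components with $\beta>2$, and is observed through $T$ sequential queries with Gaussian noise. The best possible optimization error in this model is known to be of the order $dT^{-(\beta-1)/\beta}$. We show that, in high dimension, the minimum value can be estimated far more accurately than it can be attained. For all $d$ up to $T/\mathrm{polylog}(T)$, its minimax rate of estimation is, to within constant factors,
\[
T^{-1/2}+\sqrt{d}\,T^{-(\beta-1)/\beta}+d\,T^{-(\beta-1)/2}(\log T)^{-(\beta+1)/2}.
\]
In particular, the accuracy of an oracle knowing the minimizer is achievable, up to a constant, if and only if $d=O(T^{1-2/\beta})$. Without additive structure this threshold is polynomially smaller. For $\beta\ge3$, a number of queries almost linear in $d$ determines the minimum value with vanishing error, whereas approaching it to within a constant takes of the order of $d^{\beta/(\beta-1)}$ queries.
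\end{abstract}

\section{Introduction}

A function $f:\R^d\to\R$ follows the additive model if $f(\bx)=\sum_{j=1}^d f_j(x_j)$ for some univariate functions $f_j$. In nonparametric regression, this structure removes the curse of dimensionality \cite{Stone}. Akhavan and Tsybakov \cite{AT} asked what it brings to gradient-free optimization, where $f$ is observed with noise at $T$ sequentially chosen points. For $\beta$-H\"older components, and under strong convexity or the Polyak-{\L}ojasiewicz (PL) condition, they obtained the minimax optimization error $dT^{-(\beta-1)/\beta}$. The power of $T$ is the same as without additivity \cite{PT}. Whether the factor $d$ is a gain depends on the class used for comparison. There is no gain over functions whose Hessian is Lipschitz in the Frobenius norm \cite{Yu}, while for H\"older classes defined by the operator norm the rate is $(d^2/T)^{(\beta-1)/\beta}$ \cite{ACPT,Zhang}.

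In this paper, we solve in the additive model the second basic problem of gradient-free optimization, which is to estimate the minimum value $f^*=\min_{\bx}f(\bx)$. This quantity is needed to certify the output of an algorithm, to decide whether further optimization is worth its cost, or to compare two systems before tuning them.

Sequential estimation of $f^*$ was studied in \cite{MP,BGZ,APT}, and the case of passive design in \cite{AGT}. For fixed $d$, the rate under sequential design is $T^{-1/2}$. These methods locate the minimizer and then estimate $f$ at the point found. Their bias is therefore an optimization error, which dominates when $d$ is large. The bound of \cite{APT} is of the order $T^{-1/2}+d^2T^{-(\beta-1)/\beta}$. Using the algorithm of \cite{AT} in the same scheme gives
\begin{equation}\label{eq:plugin}
T^{-1/2}+d\,T^{-\frac{\beta-1}{\beta}}
\end{equation}
for additive functions. To our knowledge, this is the best upper bound available for this model, and the only known lower bound is $T^{-1/2}$. That an optimal value can be easier to learn than an optimal action has been observed in parametric problems, namely in linear contextual bandits \cite{KVB} and in linear bandits \cite{MXJ,OV}. There, the unknown parameter admits unbiased estimators. In our setting, every estimator of a derivative of $f_j$ has an unknown bias, and these biases add up over the $d$ coordinates.

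Our main result is that, for every $\beta>2$ and all $d\le T/\mathrm{polylog}(T)$, the minimax rate of estimating $f^*$ is
\begin{equation}\label{eq:rate}
\psi(T,d)=T^{-\frac12}+\sqrt d\,T^{-\frac{\beta-1}{\beta}}+d\,T^{-\frac{\beta-1}{2}}(\log T)^{-\frac{\beta+1}{2}} .
\end{equation}
The upper and lower bounds match up to constants, including the power of the logarithm. The improvement over \eqref{eq:plugin} is a factor as large as $\sqrt d$. The rate has a simple interpretation. Each coordinate of the minimizer can be located to within $r=T^{-(\beta-1)/(2\beta)}$, which gives the optimization error $dr^2$. This error can itself be estimated, except for a random fluctuation of size $\sqrt d\,r^2$ and for the effect of oscillations of the $f_j$'s on scales below $r$, which is $dr^\beta$ up to a logarithmic factor. We also prove that, on the operator norm class, the second term of \eqref{eq:rate} must be multiplied by at least $d^{1-2/\beta}$. Thus, additivity brings a polynomial gain in this problem.

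Several of our tools are borrowed. Hadamard weighing designs go back to \cite{Hot}. Polynomial approximation followed by unbiased estimation with Hermite polynomials is the method of \cite{LNS,CL}. Truncation of multiscale expansions of products is used in \cite{RLTV}, and dimension thresholds for efficient estimation of smooth functionals appear in \cite{KZ}. These works deal with non-sequential data. Our lower bounds, which cover all sequential strategies, use a Bayesian inequality of the Bhattacharyya type and the smoothing property of Gaussian measures on lattices \cite{MR}.

\section{Problem setup}\label{sec:setup}

We observe
\[
y_t=f(\bz_t)+\xi_t,\qquad t=1,\dots,T,
\]
where the query point $\bz_t\in\R^d$ is a measurable function of $y_1,\dots,y_{t-1}$ and of a random seed. An estimator is a measurable function of the seed and of $y_1,\dots,y_T$.

\begin{assumption}\label{ass:noise}
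The variables $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the seed.
\end{assumption}

This assumption is in force throughout, except in Remark~\ref{rem:noise}. We fix known parameters $\beta>2$, $L>0$, $0<\alpha<\bar L$ and $\sigma$. Let $\ell\ge2$ be the largest integer strictly smaller than $\beta$.

\begin{definition}\label{def:comp}
A function $g:\R\to\R$ is called an admissible component if
\begin{itemize}
\item[(i)] $g$ is $\ell$ times differentiable and $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{\beta-\ell}$ for all $x,x'$;
\item[(ii)] $|g''(x)|\le\bar L$ for all $x$;
\item[(iii)] $g$ has a unique minimizer $x^*$, which lies in $[-1,1]$, and $2\alpha(g(x)-g(x^*))\le g'(x)^2$ for all $x$.
\end{itemize}
\end{definition}

\begin{definition}
We denote by $\cA_d$ the class of functions $f(\bx)=\sum_{j=1}^df_j(x_j)$ with admissible components, and by $\cA_d^{\rm sc}$ the subclass of its $\alpha$-strongly convex elements.
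\end{definition}

Condition (i) is equivalent to the H\"older condition of \cite{AT} up to a change of $L$. An additive function satisfies the PL condition if and only if its components do. Functions in $\cA_d$ need not be convex. We write $x_j^*$ and $f_j^*$ for the minimizer and the minimum of $f_j$.

For a random variable $X$, set $\|X\|_{L_q}=(\E|X|^q)^{1/q}$. The Euclidean norm is $\|\cdot\|$. The minimax risk on a class $\mathcal F$ is
\[
\cR_T(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\|\hat M-f^*\|_{L_2},
\]
where the infimum is over all query strategies and all estimators $\hat M$. The symbols $C,c,C_i,c_i,T_0$ stand for positive constants depending only on $\beta,L,\bar L,\alpha,\sigma$. The values of $C$ and $c$ may change from line to line.

We now describe the procedure. It uses the quantities
\[
\Lambda=\log T,\quad h=T^{-\frac1{2\beta}},\quad r=h^{\beta-1},\quad \rho=h^{\beta-2},\quad
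\bar h=h\Lambda^{\frac1{2\beta}},\quad \bar r=\bar h^{\beta-1}.
\]
They satisfy $r=h\rho$, $r\le\bar r\le r\sqrt\Lambda$, and
\begin{equation}\label{eq:scales}
T^{-\frac12}=\frac{r^2}{\rho},\qquad T^{-\frac{\beta-1}\beta}=r^2,\qquad
T^{-\frac{\beta-1}2}=r^\beta=r^2\rho^{\beta-1},\qquad
\Big(\frac{\bar r}{\Lambda}\Big)^{\beta}=r^\beta\Lambda^{-\frac{\beta+1}2}.
\end{equation}
Given $g:\R\to\R$, $x\in\R$ and $b>0$, let $p$ be the polynomial of degree at most $\ell$ that interpolates $u\mapsto g(x+u)-g(x)$ at $u=0,b,\dots,\ell b$. Define the finite difference derivatives
\begin{equation}\label{eq:fd}
\partial_b^mg(x)=p^{(m)}(0)=b^{-m}\sum_{s=1}^{\ell}c_{m,s}\big(g(x+sb)-g(x)\big),\qquad m=1,\dots,\ell,
\end{equation}
where the real coefficients $c_{m,s}$ depend only on $m,s,\ell$.

The first stage returns a point $\hat\bx\in[-1,1]^d$ and estimates $H_j\in[\alpha,\bar L]$ of $f_j''(\hat x_j)$. Let $I$ be the largest integer such that $2^{-I}\ge\rho$, and put $b_i=2^{-i}h$, so that $r\le b_I<2r$. Let $p_j$ be the above polynomial for $(g,x,b)=(f_j,\hat x_j,b_I)$, and set
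\[
R_j(u)=f_j(\hat x_j+u)-f_j(\hat x_j)-p_j(u),\qquad u_j=-f_j'(\hat x_j)/H_j .
\]
We rescale $p_j$ as
\[
\Phi_j(v)=\frac{p_j(rv)}{r^2}=\frac{H_jv^2}2+\sum_{m=1}^\ell a_{j,m}\frac{v^m}{m!},\qquad
a_{j,m}=r^{m-2}\partial_{b_I}^mf_j(\hat x_j)-H_j\mathbf 1_{\{m=2\}},
\]
and approximate its local minimum by $\ell$ quasi-Newton steps:
\[
v_{j,0}=0,\qquad v_{j,n+1}=v_{j,n}-\Phi_j'(v_{j,n})/H_j,\qquad Q_j=\Phi_j(v_{j,\ell}).
\]
The quantity $Q_j$ is a polynomial in the unknowns $a_{j,1},\dots,a_{j,\ell}$, of degree at most $K=K(\beta)$. Its coefficients are fixed polynomials in $H_j$ and $1/H_j$, so they are known and bounded by $C$. If $a_{j,2}=\dots=a_{j,\ell}=0$, then $v_{j,n}=-a_{j,1}/H_j$ for all $n\geq1$. Consequently,
\begin{equation}\label{eq:Q}
Q_j=-\frac{a_{j,1}^2}{2H_j}+\big(\text{monomials containing a factor $a_{j,m}$ with $m\ge2$}\big).
\end{equation}
We will show that $f_j^*-f_j(\hat x_j)$ is very close to $r^2Q_j+R_j(u_j)$. This leads to Algorithm~\ref{alg}. Each of its stages is specified in the proof of the corresponding lemma.

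\begin{algorithm}[t]
\DontPrintSemicolon
\caption{}\label{alg}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\Input{Budget $T$ and parameters $\beta,L,\bar L,\alpha,\sigma$}
Compute $\hat\bx$ and $H_1,\dots,H_d$ by batched gradient descent\tcp*{Lemma \ref{lem:pilot}}
Compute an estimate $\hat Q$ of $\sum_jQ_j$ from a multiscale expansion\tcp*{Lemma \ref{lem:poly}}
Compute an estimate $\hat R$ of $\sum_jR_j(u_j)$ by trigonometric approximation\tcp*{Lemma \ref{lem:rem}}
\Output{$\hat\bx$ and the estimated optimality gap $\hat G=\proj_{[0,2\bar Ld]}(-r^2\hat Q-\hat R)$}
\end{algorithm}

The last two stages rest on the following feature of the additive model. A query returns a sum of $d$ terms, each controlled separately, but carries only one noise variable. Hence a weighted sum of $d$ finite differences can be measured as accurately as a single one. To estimate a sum of products, we estimate the coarse scale factors coordinate by coordinate and use them as weights in a measurement of the finest scale factor. That factor is never estimated coordinate by coordinate.

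\section{Statement of the results}\label{sec:main}

The first theorem shows that Algorithm~\ref{alg} optimizes at the minimax rate and, in high dimension, estimates its own error with an accuracy of smaller order.

\begin{theorem}\label{thm:upper}
There exist $A=A(\beta)$ and constants $C,T_0$ such that the following holds for $T\ge T_0$, $d\le T/\log^AT$ and $f\in\cA_d$. Algorithm~\ref{alg} makes at most $T$ queries, all in $[-2,2]^d$, and
\begin{align}
\|f(\hat\bx)-f^*\|_{L_2}&\le Cd\,T^{-\frac{\beta-1}\beta},\label{eq:opt}\\
\big\|\hat G-(f(\hat\bx)-f^*)\big\|_{L_2}&\le C\Big(\sqrt D\,T^{-\frac{\beta-1}\beta}+d\,T^{-\frac{\beta-1}2}(\log T)^{-\frac{\beta+1}2}\Big),\label{eq:gap}
\end{align}
where $D=\max\big(d,T^{(\beta-2)/(2\beta)}\big)$.
\end{theorem}

To estimate $f^*$, we run Algorithm~\ref{alg} with a budget $T'<T$ and make $T-T'$ further queries at $\hat\bx$. With $\bar y$ the mean of these last observations, we set
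\[
\hat M=\bar y-\hat G.
\]

\begin{corollary}\label{cor:upper}
(i) If $T'=\lfloor T/2\rfloor$, $T$ is larger than a constant and $d\le T/\log^{A+1}T$, then
\[
\sup_{f\in\cA_d}\|\hat M-f^*\|_{L_2}\le C\psi(T,d).
\]
(ii) If $T\to\infty$ and $d=o(T^{1-2/\beta})$, then $T'$ can be chosen so that
\[
\sqrt T(\hat M-f^*)=\sigma Z+\Delta,\qquad\text{where}\quad Z\sim\mathcal N(0,1),\quad\sup_{f\in\cA_d}\|\Delta\|_{L_2}\to0 .
\]
\end{corollary}

Part (ii) gives uniformly valid confidence intervals for $f^*$, of the same asymptotic length as if the minimizer were known. The bound \eqref{eq:plugin} gives this only for $d^2=o(T^{1-2/\beta})$. The next theorem shows that the rate in Corollary~\ref{cor:upper} cannot be improved, even under strong convexity.

\begin{theorem}\label{thm:lower}
There exist constants $c,T_0$ such that, for all $T\ge T_0$,
\begin{itemize}
\item[(i)] $\cR_T(\cA_d^{\rm sc})\ge\max\big(\sigma T^{-1/2},\,c\sqrt d\,T^{-(\beta-1)/\beta}\big)$ for all $d$;
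\item[(ii)] $\cR_T(\cA_d^{\rm sc})\ge c\,d\,T^{-(\beta-1)/2}(\log T)^{-(\beta+1)/2}$ for $d\le T$;
\item[(iii)] $\cR_T(\cA_d^{\rm sc})\ge c\sqrt d$ for $d\ge2T$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:sharp}
If $T$ is larger than a constant and $d\le T/\log^{A+1}T$, then
\[
c\,\psi(T,d)\le\cR_T(\cA^{\rm sc}_d)\le\cR_T(\cA_d)\le C\,\psi(T,d).
\]
\end{corollary}

Set $d_1=T^{(\beta-2)/\beta}$ and $d_2=T^{(\beta-1)(\beta-2)/\beta}(\log T)^{\beta+1}$. Corollary~\ref{cor:sharp} describes three regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Dimension & Minimax rate for $f^*$\\
\midrule
$d\le d_1$ & $T^{-1/2}$\\
$d_1\le d\le d_2$ & $\sqrt d\,T^{-(\beta-1)/\beta}$\\
$d\geq d_2$ & $d\,T^{-(\beta-1)/2}(\log T)^{-(\beta+1)/2}$\\
\bottomrule
\end{tabular}
\end{center}
For large $T$, the third regime meets the range of Corollary~\ref{cor:sharp} if and only if $\beta<2+\sqrt2$. We do not determine the exact rate for $d>T/\log^{A+1}T$.

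\begin{remark}\label{rem:opt}
Let $\beta\ge3$ and $d\to\infty$. By Corollary~\ref{cor:upper}, $d\,\mathrm{polylog}(d)$ queries suffice to estimate $f^*$ with vanishing error. By Theorem~\ref{thm:lower}(iii), $d/2$ queries do not. In contrast, the minimax optimization error on $\cA_d^{\rm sc}$ is at least $cdT^{-(\beta-1)/\beta}$ for all $d$, by the argument of \cite{APT} recalled after the proof of Theorem~\ref{thm:lower}. Thus, at this budget, $f^*$ is known almost exactly while the worst case error of every optimization algorithm is at least $d^{1/\beta}/\mathrm{polylog}(d)$.
\end{remark}

To measure the effect of additivity, consider the class $\mathcal G_d\supset\cA_d^{\rm sc}$ of all $f:\R^d\to\R$ such that the Hessian has eigenvalues in $[\alpha,\bar L]$, the minimizer lies in $[-1,1]^d$, and the $\ell$-th derivative is $(\beta-\ell)$-H\"older with constant $L$ in the operator norm.

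\begin{theorem}\label{thm:general}
If $d^2\le T$, then $\cR_T(\mathcal G_d)\ge c\,d^{\frac32-\frac2\beta}\,T^{-\frac{\beta-1}\beta}$.
\end{theorem}

Hence, without additivity, the rate $T^{-1/2}$ is lost once $d\gg T^{(\beta-2)/(3\beta-4)}$. This exponent is below $1/3$ for every $\beta$, whereas the additive exponent $1-2/\beta$ tends to $1$. For $\beta=3$ the two exponents are $1/5$ and $1/3$.

\begin{remark}\label{rem:noise}
If the noise variables are only i.i.d., centered and sub-Gaussian, then Algorithm~\ref{alg} with $\hat R=0$ satisfies Theorem~\ref{thm:upper} with the factor $(\log T)^{-(\beta+1)/2}$ deleted. This is verified after the proof of Theorem~\ref{thm:upper}.
\end{remark}

\section{Proofs}

In Lemmas~\ref{lem:pilot}--\ref{lem:rem} we assume that $f\in\cA_d$, that $T$ exceeds a large enough constant, and that $d\le T/\Lambda^A$ with $A=K+2\geq4$. Every batch of queries used below then has size at least $4\ell d$, and all query points lie in $[-2,2]^d$. We set
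\[
\Psi=\sqrt D+d\rho^{\beta-1}\Lambda^{-\frac{\beta+1}2},\qquad D=\max(d,1/\rho).
\]
By \eqref{eq:scales}, the right hand side of \eqref{eq:gap} equals $Cr^2\Psi$. Since $\rho$ is a negative power of $T$, any factor $\Lambda^C$ is absorbed by any fixed positive power of $\rho$ or of $1/D$. We begin with auxiliary lemmas.

\begin{lemma}\label{lem:basic}
Let $g$ be an admissible component with minimizer $x^*$. Then:
\begin{itemize}
\item[(i)] $g'(x)/(x-x^*)\in[\alpha,\bar L]$ for $x\ne x^*$, and $g''(x^*)\in[\alpha,\bar L]$;
\item[(ii)] $|\partial_b^mg(x)-g^{(m)}(x)|\le Cb^{\beta-m}$ for $1\le m\le\ell$ and $b>0$;
\item[(iii)] $|g^{(m)}(x)|\le C$ for $2\le m\le\ell$, and $|g''(x)-g''(x')|\le C|x-x'|^{\min(1,\beta-2)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the PL condition, $g'$ vanishes only at $x^*$, so it has the sign of $x-x^*$. Away from $x^*$, the derivative of $\sqrt{g-g(x^*)}$ is at least $\sqrt{\alpha/2}$ in absolute value. Thus $g(x)-g(x^*)\ge\alpha(x-x^*)^2/2$, and the PL condition gives $|g'(x)|\ge\alpha|x-x^*|$. The upper bound follows from $|g''|\le\bar L$, and the claim on $g''(x^*)$ follows by letting $x\to x^*$.

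(ii) Formula \eqref{eq:fd} is exact for the Taylor polynomial of $g$ at $x$, and the Taylor remainder at the nodes is at most $Cb^\beta$.

(iii) For $m\ge2$, the operator $\partial_1^m$ annihilates affine functions. Subtracting from $g$ its tangent at $x$, we get $|\partial_1^mg(x)|\le C$, and (ii) gives the first claim. The second claim is Definition~\ref{def:comp}(i) if $\ell=2$, and follows from the bound on $g'''$ if $\ell\ge3$.
\end{proof}

We say that $(\lambda_j)_{j=1}^d$ is a \emph{difference vector of size $B$} if, up to known additive constants,
\[
\lambda_j=\sum_{s=1}^Se_{j,s}\big(f_j(x_{j,s})-f_j(x_{j,0})\big),
\]
where $S\le2\ell$, and the points $x_{j,s}\in[-2,2]$ and coefficients $e_{j,s}\in[-B,B]$ are known. They may depend on earlier data, in which case the next lemma is applied conditionally on those data.

\begin{lemma}\label{lem:measure}
Let $(\lambda_j)$ be a difference vector of size $B$, and let $n\ge4\ell d$. Each of the following can be obtained from at most $n$ queries:
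\begin{itemize}
\item[(a)] independent variables $Y_j\sim\mathcal N(\lambda_j,s_j^2)$, $j=1,\dots,d$, with known $s_j\le CB/\sqrt n$;
\item[(b)] for any known real weights $w_j$, an unbiased estimator of $\sum_jw_j\lambda_j$ with standard deviation at most $CB\max_j|w_j|/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
We treat each $s$ separately with at most $n/S$ queries, and combine the results linearly. Fix $s$ and set $\Delta_j=f_j(x_{j,s})-f_j(x_{j,0})$. We have $|\Delta_j|\le C$, since $|f_j'|\le3\bar L$ on $[-2,2]$.

(a) Let $N$ be the largest power of two not exceeding $n/S$, so that $N>n/(2S)\ge d$. A Hadamard matrix of order $N$ provides $d$ vectors $(\eta_{t,j})_{t\le N}\in\{-1,1\}^N$ that are orthogonal to each other and to the constant vector. Take $z_{t,j}=x_{j,s}$ if $\eta_{t,j}=1$ and $z_{t,j}=x_{j,0}$ otherwise. Then $f(\bz_t)=\text{const}+\frac12\sum_j\eta_{t,j}\Delta_j$. Hence the variables $\frac2N\sum_t\eta_{t,j}y_t$ are independent, with laws $\mathcal N(\Delta_j,4\sigma^2/N)$.

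(b) After rescaling, it suffices to estimate $\sum_j(v_j^+-v_j^-)\Delta_j$ for known $v_j^\pm\in[0,1]$. Let $N=\lfloor n/(2S)\rfloor\ge d$. Independently for each $j$, round $Nv_j^+$ at random to an adjacent integer $N_j$ with mean $Nv_j^+$. For $t\le N$, take $z_{t,j}=x_{j,s}$ if $t\le N_j$ and $z_{t,j}=x_{j,0}$ otherwise. The average of these $N$ observations has mean $\sum_jf_j(x_{j,0})+\sum_jv_j^+\Delta_j$ and variance at most $\sigma^2/N+Cd/N^2\le C/N$. We subtract from it the analogous average for $v^-$.
\end{proof}

\begin{lemma}\label{lem:pilot}
With at most $T/4$ queries one can construct $\hat\bx\in[-1,1]^d$ and $H_j\in[\alpha,\bar L]$ such that $\|\hat x_j-x_j^*\|_{L_{2\beta}}\le Cr$ for all $j$, and such that the event
\[
\cE=\big\{|\hat x_j-x_j^*|\le C_0\bar r\ \text{ and }\ |H_j-f_j''(\hat x_j)|\le C_0\rho\sqrt\Lambda\ \text{ for all }j\big\}
\]
has probability at least $1-T^{-4}$.
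\end{lemma}

\begin{proof}
Let $b\in\{h,\bar h\}$, $J=\lceil\Lambda\bar L/\alpha\rceil$ and $\bx^{(J)}=0$. For $i=J,J-1,\dots,1$, put
\[
x_j^{(i-1)}=\proj_{[-1,1]}\big(x_j^{(i)}-Y_j^{(i)}/\bar L\big),
\]
where $Y_j^{(i)}$ estimates $\partial_b^1f_j(x_j^{(i)})$ by Lemma~\ref{lem:measure}(a) with $\lfloor T/(32i^2)\rfloor$ queries. One run uses at most $T/16$ queries. By Lemma~\ref{lem:basic}(i) and (ii), for every $q\ge1$,
\[
\|x_j^{(i-1)}-x_j^*\|_{L_q}\le\Big(1-\frac\alpha{\bar L}\Big)\|x_j^{(i)}-x_j^*\|_{L_q}+Cb^{\beta-1}+\frac{Ci\sqrt q}{b\sqrt T}.
\]
Iterating, we obtain, with $C$ independent of $q$,
\[
\|x_j^{(0)}-x_j^*\|_{L_q}\le \frac2T+Cb^{\beta-1}+\frac{C\sqrt q}{b\sqrt T}.
\]
Let $\bx'$ and $\bx''$ be the outputs for $b=h$ and $b=\bar h$, respectively. Then $\|x_j'-x_j^*\|_{L_{2\beta}}\le Cr$. Since $\sqrt\Lambda/(\bar h\sqrt T)=\bar r$, Markov's inequality with $q=(\beta+5)\Lambda$ gives $|x_j''-x_j^*|\le C_1\bar r$ with probability at least $1-T^{-\beta-5}$.

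Define $\hat x_j$ as the projection of $x_j'$ on $[x_j''-C_1\bar r,\,x_j''+C_1\bar r]$. It lies between $x_j'$ and $x_j''$, hence in $[-1,1]$. When the interval contains $x_j^*$, we have $|\hat x_j-x_j^*|\le\min(|x_j'-x_j^*|,2C_1\bar r)$. The opposite event contributes at most $2T^{-1/2}\le2r$ to the $L_{2\beta}$-norm. This proves the moment bound.

Finally, estimate $\partial_h^2f_j(\hat x_j)$ by Lemma~\ref{lem:measure}(a) with $\lfloor T/16\rfloor$ queries, and let $H_j$ be the projection of the estimate on $[\alpha,\bar L]$. As an estimate of $f_j''(\hat x_j)$, the unprojected one has bias at most $C\rho$, and its noise is at most $C\rho\sqrt\Lambda$ with probability at least $1-T^{-7}$. If $|\hat x_j-x_j^*|\le2C_1\bar r$, then $|f_j''(\hat x_j)-f_j''(x_j^*)|\le C\rho$ by Lemma~\ref{lem:basic}(iii), because $\bar r\le\min(h,\rho)$. The projection does not increase the distance to $f_j''(x_j^*)\in[\alpha,\bar L]$. A union bound over $j$ completes the proof.
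\end{proof}

In Lemmas~\ref{lem:exp}--\ref{lem:rem} we condition on the data of the first stage and assume that $\cE$ holds. All moments there are conditional. The constructions themselves are well defined whether or not $\cE$ holds. We set
\[
\kappa_j=1+|\hat x_j-x_j^*|/r,
\]
and note that $\kappa_j\le C\sqrt\Lambda$ on $\cE$.

\begin{lemma}\label{lem:exp}
For all $j$, all $u\in\R$ and $0\le m\le\ell$,
\begin{equation}\label{eq:R}
|R_j^{(m)}(u)|\le C(r+|u|)^{\beta-m}.
\end{equation}
Moreover, $\big|f_j^*-f_j(\hat x_j)-r^2Q_j-R_j(u_j)\big|\le\Lambda^Cr^2\rho^\beta$.
\end{lemma}

\begin{proof}
We have $R_j(0)=0$, and $|R_j^{(m)}(0)|\le Cr^{\beta-m}$ for $1\le m\le\ell$ by Lemma~\ref{lem:basic}(ii). The function $R_j^{(\ell)}$ is $(\beta-\ell)$-H\"older with constant $L$. Taylor's formula gives \eqref{eq:R}.

Lemma~\ref{lem:basic} and the definition of $\cE$ imply $|a_{j,1}|\le C\sqrt\Lambda$ and $|a_{j,m}|\le C\rho\sqrt\Lambda$ for $m\ge2$. For $m\ge3$, this uses $r^{m-2}\le\rho$. Therefore the map
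\[
v\mapsto v-\frac{\Phi_j'(v)}{H_j}=-\frac1{H_j}\sum_{m=1}^\ell a_{j,m}\frac{v^{m-1}}{(m-1)!}
\]
sends $[-\Lambda,\Lambda]$ into itself and has Lipschitz constant at most $\Lambda^C\rho\le1/2$ there. It follows that $|v_{j,\ell}|\le\Lambda$ and
\[
|v_{j,\ell}-v_{j,1}|\le\Lambda^C\rho,\qquad
|\Phi_j'(v_{j,\ell})|=H_j|v_{j,\ell+1}-v_{j,\ell}|\le\Lambda^C\rho^{\ell}\le\Lambda^C\rho^{\beta-1}.
\]
By \eqref{eq:R}, $|R_j'|\le\Lambda^Cr\rho^{\beta-1}$ on $[-r\Lambda,r\Lambda]$. At the point $x=\hat x_j+rv_{j,\ell}$ we thus have
\[
|f_j'(x)|=|r\Phi_j'(v_{j,\ell})+R_j'(rv_{j,\ell})|\le\Lambda^Cr\rho^{\beta-1}.
\]
The PL condition at $x$ gives
\[
0\le f_j(\hat x_j)+r^2Q_j+R_j(rv_{j,\ell})-f_j^*\le\Lambda^Cr^2\rho^{2\beta-2}\le\Lambda^Cr^2\rho^\beta.
\]
Finally, $|u_j|\le C\bar r\le r\Lambda$, and $|rv_{j,1}-u_j|\le Cr^{\beta-1}\le Cr\rho$ by Lemma~\ref{lem:basic}(ii). Hence $|rv_{j,\ell}-u_j|\le\Lambda^Cr\rho$, and the bound on $R_j'$ yields $|R_j(rv_{j,\ell})-R_j(u_j)|\le\Lambda^Cr^2\rho^\beta$.
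\end{proof}

\begin{lemma}\label{lem:poly}
With at most $T/4$ queries one can construct $\hat Q$ such that
\[
\Big\|\hat Q-\sum_jQ_j\Big\|_{L_2}\le C\Psi+C\Big(\sum_j\kappa_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansion over scales.} Write $a_{j,m}=\sum_{i=0}^Ia_{j,m,i}$, where
\[
a_{j,m,0}=r^{m-2}\partial_h^mf_j(\hat x_j)-H_j\mathbf 1_{\{m=2\}},\qquad
a_{j,m,i}=r^{m-2}\big(\partial_{b_i}^m-\partial_{b_{i-1}}^m\big)f_j(\hat x_j),\quad i\ge1.
\]
Put $\nu_{1,i}=2^i$, and $\nu_{m,i}=\rho4^i$ for $m\ge2$. Since $\rho2^i\le1$ for $i\le I$,
\[
\frac{r^{m-2}b_i^{-m}}{\sqrt T}=\rho^{m-1}2^{im}\le\nu_{m,i}\le2^i.
\]
Thus $(a_{j,m,i})_j$ is a difference vector of size $C\sqrt T\nu_{m,i}$. Furthermore,
\begin{equation}\label{eq:size}
|a_{j,1,i}|\le C\kappa_j\,\nu_{1,i}2^{-\beta i},\qquad
|a_{j,m,i}|\le C\sqrt\Lambda\,\nu_{m,i}2^{-\beta i}\quad\text{for all }m.
\end{equation}
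For $i\ge1$ this follows from Lemma~\ref{lem:basic}(ii) and $b_i^\beta=2^{-\beta i}/\sqrt T$. For $i=0$ it follows from Lemma~\ref{lem:basic} and the definition of $\cE$.

Expanding all monomials in \eqref{eq:Q}, we write $\sum_jQ_j$ as a sum of terms
\[
\Sigma=\sum_{j=1}^de_j\prod_{s=1}^ka_{j,m_s,i_s},\qquad k\le K,
\]
with known $|e_j|\le C$. In each term we label the factors so that $i_k=\max_si_s$. At most $C(i+1)^{K-1}$ terms have $i_k=i$. Since $I\le\Lambda$, there are at most $\Lambda^C$ terms in all. For each term, set
\[
\nu=\prod_{s=1}^k\nu_{m_s,i_s},\qquad\mu=2^{-(i_1+\dots+i_k)},\qquad\mu'=2^{i_k}\mu .
\]
We have $\nu\le1/\mu$ and, by \eqref{eq:size},
\begin{equation}\label{eq:drop}
|\Sigma|\le\Lambda^Cd\,\nu\mu^\beta.
\end{equation}

\emph{Step 2: the estimator.} We \emph{retain} a term if
\begin{equation}\label{eq:rule}
\mu\ge d^{-1/\beta}\qquad\text{and}\qquad\mu'\ge d^{-1/(2\beta)},
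\end{equation}
and estimate it by zero otherwise. Each factor of each retained term receives a fresh batch of $\lfloor cT(i_k+1)^{-K-1}\rfloor$ queries. For small $c$ the total is at most $T/4$.

For $s<k$, Lemma~\ref{lem:measure}(a) gives estimates $Y_{j,s}$ of $a_{j,m_s,i_s}$ with standard deviations at most $C(i_k+1)^{(K+1)/2}\nu_{m_s,i_s}$. We then estimate $\sum_jw_ja_{j,m_k,i_k}$ by Lemma~\ref{lem:measure}(b), with the weights
\[
w_j=e_j\prod_{s<k}Y_{j,s}.
\]
Call the result $\hat\Sigma$, and let $\hat Q$ be the sum of the $\hat\Sigma$ over the retained terms. All the $Y_{j,s}$ are independent. Hence $\hat\Sigma$ is unbiased for $\Sigma$, and
\begin{equation}\label{eq:var}
\|\hat\Sigma-\Sigma\|_{L_2}\le\Lambda^C\nu_{m_k,i_k}\big\|\max_j|w_j|\big\|_{L_2}+V_\Sigma,\qquad
V_\Sigma^2=\sum_j\Var(w_j)\,a_{j,m_k,i_k}^2 .
\end{equation}
By \eqref{eq:size}, $\|w_j\|_{L_\Lambda}\le\Lambda^C\prod_{s<k}\nu_{m_s,i_s}$. Since $d^{1/\Lambda}\le e$, a bound of the same form holds for $\|\max_j|w_j|\|_{L_2}$. So the first summand in \eqref{eq:var} is at most $\Lambda^C\nu$, and
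\begin{equation}\label{eq:V}
V_\Sigma\le\Lambda^C\sqrt d\,\nu2^{-\beta i_k}.
\end{equation}

\emph{Step 3: the error of each term.} If $\mu<d^{-1/\beta}$, then \eqref{eq:drop} gives $|\Sigma|\le\Lambda^Cd\mu^{\beta-1}\le\Lambda^Cd^{1/\beta}$. If the term is retained, the first summand in \eqref{eq:var} is at most $\Lambda^C/\mu\le\Lambda^Cd^{1/\beta}$. It remains to bound $V_\Sigma$ for the retained terms, and $|\Sigma|$ for the terms that violate only the second condition in \eqref{eq:rule}. By \eqref{eq:Q}, there are two cases.

Suppose that the term comes from $a_{j,1}^2$. Then $k=2$ and $\mu\le(\mu')^2$, so the first condition in \eqref{eq:rule} implies the second. Using the first bound in \eqref{eq:size} and $i_1\le i_2$, we get
\[
V_\Sigma\le C(i_2+1)^{\frac{K+1}2}\,2^{-(\beta-2)i_2}\Big(\sum_j\kappa_j^2\Big)^{1/2}.
\]
As $\beta>2$, the sum of these bounds over $i_1\le i_2$ is at most $C(\sum_j\kappa_j^2)^{1/2}$.

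Suppose now that $m_s\ge2$ for some $s$. Then $\nu\le\rho2^{i_s}/\mu\le\rho4^{i_k}/\mu'$, and therefore $\nu2^{-\beta i_k}\le\rho/\mu'$. From \eqref{eq:V} and \eqref{eq:drop},
\begin{align*}
V_\Sigma&\le\Lambda^C\rho\sqrt d/\mu'\le\Lambda^C\rho\,d^{\frac12+\frac1{2\beta}}&&\text{if the term is retained},\\
|\Sigma|&\le\Lambda^C\rho\,d\,(\mu')^{\beta-1}\le\Lambda^C\rho\,d^{\frac12+\frac1{2\beta}}&&\text{if }\mu'<d^{-1/(2\beta)}.
\end{align*}

\emph{Step 4: summation.} Adding up over the terms and using $d\le D$, we find
\[
\Big\|\hat Q-\sum_jQ_j\Big\|_{L_2}\le C\Big(\sum_j\kappa_j^2\Big)^{1/2}+\Lambda^CD^{\frac1\beta}+\Lambda^C\rho D^{\frac12+\frac1{2\beta}}.
\]
The second summand is at most $C\sqrt D$ because $1/\beta<1/2$. For the third, note that
\[
\rho D^{\frac12+\frac1{2(\beta-1)}}=\big(\sqrt D\big)^{\frac{\beta-2}{\beta-1}}\big(D\rho^{\beta-1}\big)^{\frac1{\beta-1}}
\le\sqrt D+D\rho^{\beta-1}\le\Lambda^C\Psi,
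\]
where we used $D\rho^{\beta-1}\le d\rho^{\beta-1}+1$. Since $\frac1{2\beta}<\frac1{2(\beta-1)}$, the spare negative power of $D$ absorbs the logarithms. So the third summand is at most $C\Psi$.
\end{proof}

The next lemma uses the following classical consequence of Jackson's theorem, see \cite{DL}. Let $F$ be $2\pi$-periodic with Fourier coefficients $\hat F(m)$, and let $F^{(\ell)}$ be $(\beta-\ell)$-H\"older with constant $L'$. Then the de la Vall\'ee Poussin sums
\[
\mathcal V_kF(v)=\sum_{|m|<2k}\chi_m\hat F(m)e^{\ii mv},\qquad\chi_m=\min(1,2-|m|/k),
\]
satisfy $\sup|\mathcal V_kF-F|\le C(\beta)L'k^{-\beta}$ for all integers $k\geq1$. From now on, $\zeta:\R\to[0,1]$ is a fixed $C^\infty$ function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

\begin{lemma}\label{lem:rem}
With at most $T/4$ queries one can construct $\hat R$ such that $\|\hat R-\sum_jR_j(u_j)\|_{L_2}\le Cr^2\Psi$.
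\end{lemma}

\begin{proof}
If $d<\rho^{-\beta}$, we take $\hat R=0$. Indeed, \eqref{eq:R} and $|u_j|\le C\bar r$ give
\[
\sum_j|R_j(u_j)|\le\Lambda^Cr^2d\rho^{\beta-1}\le\Lambda^Cr^2\sqrt d\,\rho^{\beta/2-1}\le Cr^2\Psi .
\]
Assume now that $d\ge\rho^{-\beta}$. Let $k=\lfloor\delta\Lambda\rfloor$ and $q=1/\delta$, where the constant $\delta\in(0,1/2)$ is chosen in Step 3. In Steps 1 and 2 we fix $j$ and omit it from new notation.

\emph{Step 1: approximation.} Put $\tilde r=C_2\bar r$ and
\[
\theta_0=-\frac{\partial^1_{\bar h}f_j(\hat x_j)}{H_j\tilde r},\qquad
\theta_i=-\frac{\big(\partial^1_{2^{-i}\bar h}-\partial^1_{2^{1-i}\bar h}\big)f_j(\hat x_j)}{H_j\tilde r},\quad i\ge1 .
\]
By Lemma~\ref{lem:basic} and the definition of $\cE$, we can choose $C_2$ so that $|\theta_i|\le2^{-i-1}$ for all $i\ge0$. Also, $\sum_{i\ge0}\theta_i=u_j/\tilde r\in[-1,1]$. Let $I'=\lceil\beta\log_2k\rceil$ and $\theta=\sum_{i=0}^{I'}\theta_i$, so that $|\theta-u_j/\tilde r|\le k^{-\beta}$.

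Let $F$ be the $2\pi$-periodic function equal to $\zeta(v)R_j(\tilde rv)$ for $v\in[-\pi,\pi]$. By \eqref{eq:R} and the H\"older property of $R_j^{(\ell)}$, the quantities $\sup|F|$, $\sup|F'|$ and the H\"older constant of $F^{(\ell)}$ are at most $C\bar r^\beta$. Since $R_j(u_j)=F(u_j/\tilde r)$,
\begin{equation}\label{eq:jackson}
|R_j(u_j)-\mathcal V_kF(\theta)|\le C(\bar r/k)^\beta .
\end{equation}

\emph{Step 2: estimation of $e^{\ii m\theta}$ for $|m|<2k$.} For each $i\le I'$, apply Lemma~\ref{lem:measure}(a), to all coordinates at once, with $\lfloor T/(16(i+1)^2)\rfloor$ queries. This uses at most $T/8$ queries. As $\bar h\bar r\sqrt T=\sqrt\Lambda$, we obtain independent variables
\[
Y_i\sim\mathcal N(\theta_i,s_i^2),\qquad s_i\le C(i+1)2^i/\sqrt\Lambda,
\]
with known $s_i$. Let $\mathcal H_n(y;s)=\E(y+\ii sZ)^n$, $Z\sim\mathcal N(0,1)$, be the Hermite polynomials. The rotation invariance of the complex Gaussian law and Jensen's inequality give
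\begin{equation}\label{eq:hermite}
\E\,\mathcal H_n(Y_i;s_i)=\theta_i^n,\qquad\|\mathcal H_n(Y_i;s_i)\|_{L_q}\le\big(|\theta_i|+2s_i\sqrt{nq}\big)^n .
\end{equation}
Define
\[
X_m=\prod_{i=0}^{I'}\ \sum_{n=0}^{N_i}\frac{(\ii m)^n}{n!}\mathcal H_n(Y_i;s_i),\qquad N_i=\Big\lceil\frac{64k}{(i+1)^3}\Big\rceil .
\]
For large $T$ we have $\sqrt k\le N_i\le65k/(i+1)^3$ for all $i\le I'$. Since $(i+1)^32^{-i}\le8$, we also have $|m\theta_i|\le k2^{-i}\le N_i/8$. By Taylor's formula, the mean of the $i$-th factor differs from $e^{\ii m\theta_i}$ by at most $|m\theta_i|^{N_i+1}/(N_i+1)!\le e^{-N_i}$. By independence,
\begin{equation}\label{eq:Xbias}
|\E X_m-e^{\ii m\theta}|\le(1+e^{-\sqrt k})^{I'+1}-1\le k^{-\beta-1}.
\end{equation}
By \eqref{eq:hermite}, the $L_q$-norm of the $i$-th factor is at most
\[
\sum_{n\le N_i}\frac{x_i^n}{n!}\le e^{N_i}\max(1,x_i/N_i)^{N_i},\qquad x_i=2k\big(|\theta_i|+2s_i\sqrt{qN_i}\big).
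\]
Since $qk\le\Lambda$, we have $x_i/N_i\le1+C(i+1)^{5/2}2^i\le C4^i$. Therefore
\begin{equation}\label{eq:Xnorm}
\|X_m\|_{L_q}\le\exp\Big(C\sum_{i\le I'}(i+1)N_i\Big)\le e^{C_3k}\le T^{C_3\delta},
\end{equation}
where $C_3$ does not depend on $\delta$.

\emph{Step 3: the estimator.} We restore the index $j$. Draw $U_1,\dots,U_d$ independently and uniformly on $[-\pi,\pi]$, and put
\[
w_j=\zeta(U_j)\sum_{|m|<2k}\chi_me^{-\ii mU_j}X_{j,m}.
\]
These weights are real because $X_{j,-m}=\overline{X_{j,m}}$. We have
\[
\E\big[w_jR_j(\tilde rU_j)\big]=\sum_{|m|<2k}\chi_m\hat F_j(m)\,\E X_{j,m}.
\]
By \eqref{eq:jackson}, \eqref{eq:Xbias} and $|\hat F_j(m)|\le C\bar r^\beta$, this differs from $R_j(u_j)$ by at most $C(\bar r/k)^\beta$.

Given the $U_j$'s, formula \eqref{eq:fd} shows that $(R_j(\tilde rU_j))_j$ is a difference vector of size $C(\bar r/r)^\ell\le\Lambda^C$. Let $\hat R$ be the estimator of $\sum_jw_jR_j(\tilde rU_j)$ from Lemma~\ref{lem:measure}(b) with $\lfloor T/8\rfloor$ queries. By \eqref{eq:scales}, its bias for $\sum_jR_j(u_j)$ is at most $Cd(\bar r/k)^\beta\le C\delta^{-\beta}r^2\Psi$.

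The products $w_jR_j(\tilde rU_j)$ are independent. By \eqref{eq:Xnorm}, $\|w_j\|_{L_q}\le4kT^{C_3\delta}$, and hence $\|\max_j|w_j|\|_{L_2}\le4kd^\delta T^{C_3\delta}$. The standard deviation of $\hat R$ is thus at most
\[
\Lambda^CT^{(C_3+1)\delta}\big(\sqrt d\,r^\beta+T^{-1/2}\big)\le2\Lambda^CT^{(C_3+1)\delta}\rho^{\beta/2-1}\,r^2\sqrt d ,
\]
where we used \eqref{eq:scales} and $d\ge\rho^{-\beta}$. We choose $\delta$ so small that $T^{(C_3+1)\delta}\le\rho^{-(\beta/2-1)/2}$. The last display is then at most $Cr^2\sqrt d$.
\end{proof}

The last lemma is used for the lower bounds.

\begin{lemma}\label{lem:bayes}
Let $y_t=\langle\bth,\bu_t\rangle+\xi_t$, $t\le T$, where the vectors $\bu_t\in\R^d$ are chosen by any sequential strategy. Set $V=\sigma^{-2}\sum_t\bu_t\bu_t^\top$. Suppose that, for every realization, at least $d/2$ eigenvalues of $V$ do not exceed $\tau^{-2}$. Then every estimator $\hat N$ satisfies
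\[
\sup_{\bth\in[-\tau,\tau]^d}\big\|\hat N-\|\bth\|^2\big\|_{L_2}\ge c\sqrt d\,\tau^2
\]
with an absolute constant $c>0$. The condition on $V$ holds if $\tau^2\tr V\le d/2$, and also if $T\le d/2$.
\end{lemma}

\begin{proof}
The last sentence is immediate. By scaling, assume that $\tau=1$. Take the prior with density proportional to $\prod_j(1-\theta_j^2)^6$ on $(-1,1)^d$. Given the seed and the observations, the vectors $\bu_t$ are fixed, and the posterior has a density $e^{-U}$ with
\[
\nabla^2U=V+\operatorname{diag}(W_1,\dots,W_d),\qquad W_j=\frac{12(1+\theta_j^2)}{(1-\theta_j^2)^2}.
\]
Write $\E'$ for the posterior expectation. Let $P$ be the orthogonal projector on the span of the eigenvectors of $V$ with eigenvalues at most $1$, and put
\[
v=P\nabla U,\qquad B=P\,\nabla^2U\,P,\qquad S=\sum_j\partial_j^*v_j,\qquad\text{where }\ \partial_j^*g=g\,\partial_jU-\partial_jg .
\]
The operator $\partial_j^*$ is the adjoint of $\partial_j$ under the posterior. No boundary terms arise below, since the density vanishes to order six on each face of the cube and all integrands have poles of order at most four.

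For any polynomial $G$, two integrations by parts give $\E'[SG]=\E'\langle v,\nabla G\rangle=\E'\tr(P\nabla^2G)$. Hence
\begin{equation}\label{eq:score}
\E'\big[S(\|\bth\|^2-\hat N)\big]=2\tr P\ge d .
\end{equation}
The identity $\partial_j\partial_i^*=\partial_i^*\partial_j+\partial_i\partial_jU$ yields
\[
\E'S^2=\sum_{i,j}\E'\big[\partial_iv_j\,\partial_jv_i+v_iv_j\,\partial_i\partial_jU\big]
\le\E'\|B\|_F^2+\sum_j\E'\big[(1+W_j)v_j^2\big].
\]
Here $\|\cdot\|_F$ is the Frobenius norm, and we used $\langle v,Vv\rangle\le\|v\|^2$.

Now $v_j$ is the derivative of $U$ along the $j$-th column of $P$, and the derivative of $v_j$ along this column is $B_{jj}$. One more integration by parts gives $\E'v_j^4=3\E'[v_j^2B_{jj}]$. By the Cauchy-Schwarz inequality, $\E'v_j^4\le9\E'B_{jj}^2$, so that $\sum_j\E'v_j^4\le9\E'\|B\|_F^2$. Since $\|B\|_F^2\le2d+2\sum_jW_j^2$ and $2(1+W_j)v_j^2\le(1+W_j)^2+v_j^4$, we conclude that
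\[
\E'S^2\le C\sum_j\E'(1+W_j^2).
\]
Averaging over the data turns $\E'W_j^2$ into a prior expectation, which is a finite absolute constant. Thus $\E S^2\le Cd$. By \eqref{eq:score} and the Cauchy-Schwarz inequality, the Bayes risk $\E(\hat N-\|\bth\|^2)^2$ is at least $d/C$.
\end{proof}

\medskip
\noindent{\it Proof of Theorem \ref{thm:upper}.}
The three stages use at most $3T/4$ queries. The bound \eqref{eq:opt} follows from Lemma~\ref{lem:pilot} and
\[
0\le f(\hat\bx)-f^*\le\frac{\bar L}2\sum_j(\hat x_j-x_j^*)^2\le2\bar Ld .
\]
This display also shows that the projection in the definition of $\hat G$ cannot increase the error. On $\cE$, Lemmas~\ref{lem:exp}, \ref{lem:poly} and \ref{lem:rem} bound the conditional $L_2$-error of $\hat G$ by
\[
\Lambda^Cdr^2\rho^\beta+Cr^2\Psi+Cr^2\Big(\sum_j\kappa_j^2\Big)^{1/2}.
\]
The first summand is at most $Cr^2\Psi$, and $\E\sum_j\kappa_j^2\le Cd$ by Lemma~\ref{lem:pilot}. The complement of $\cE$ contributes at most $2\bar LdT^{-2}\le Cr^2$ to the $L_2$-error. This proves \eqref{eq:gap}. \hfill$\square$

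\medskip
Under the assumption of Remark~\ref{rem:noise}, the variables $Y_j$ of Lemma~\ref{lem:measure}(a) are unbiased and uncorrelated, and $\|Y_j-\lambda_j\|_{L_q}\le CB\sqrt{q/n}$. The weights $w_j$ in Lemma~\ref{lem:poly} are products over independent batches, so they are uncorrelated as well. Lemma~\ref{lem:measure}(b) is unchanged, and Lemmas~\ref{lem:pilot}--\ref{lem:poly} use nothing more. Lemma~\ref{lem:rem} is replaced by the unconditional bound $\|\sum_jR_j(u_j)\|_{L_2}\le Cdr^\beta$, which follows from \eqref{eq:R}, from $|u_j|\le C|\hat x_j-x_j^*|$ and from Lemma~\ref{lem:pilot}.

\medskip
\noindent{\it Proof of Corollary \ref{cor:upper}.}
We have
\[
\hat M-f^*=\frac{\sigma Z}{\sqrt{T-T'}}+\big(f(\hat\bx)-f^*-\hat G\big),\qquad Z\sim\mathcal N(0,1).
\]
Part (i) follows from \eqref{eq:gap} and $\sqrt D\,r^2\le\sqrt d\,r^2+T^{-1/2}$. For (ii), take $T'=\lceil\eta T\rceil$. By \eqref{eq:gap} and \eqref{eq:scales}, the $L_2$-norm of the last summand is at most $C\eta^{-\beta}T^{-1/2}(\sqrt D\rho+d\rho^\beta)$. The assumption means that $d\rho^2\to0$, so $\sqrt D\rho+d\rho^\beta\to0$. It remains to let $\eta\to0$ slowly enough. \hfill$\square$

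\medskip
\noindent{\it Proof of Theorem \ref{thm:lower}.}
Let $\gamma=(\alpha+\bar L)/2$. For $b\in(0,1]$, consider
\[
g_\theta(x)=\frac\gamma2x^2-\gamma\theta\,x\zeta(x/b).
\]
The function $x\zeta(x/b)$ is bounded by $2b$, its second derivative is bounded by $C/b$, and its $\ell$-th derivative has H\"older constant at most $Cb^{1-\beta}$. So there is $c_0\in(0,1/2]$ such that, whenever $|\theta|\le c_0b^{\beta-1}$, we have $|g_\theta''-\gamma|\le(\bar L-\alpha)/4$ and $g_\theta^{(\ell)}$ has H\"older constant at most $L/2$. For such $\theta$ we have $|\theta|\le b/2$, so the minimizer of $g_\theta$ is $\theta$ and its minimum is $-\gamma\theta^2/2$.

\emph{Parts (i) and (iii).} The class contains all functions $\gamma\|\bx\|^2/2+m$ with $m\in\R$. On this subclass the problem is to estimate a Gaussian mean, which gives the bound $\sigma T^{-1/2}$.

Next, take $f(\bx)=\sum_jg_{\theta_j}(x_j)$, so that $f^*=-\gamma\|\bth\|^2/2$. Subtracting $\gamma\|\bz_t\|^2/2$ from $y_t$ puts us in the setting of Lemma~\ref{lem:bayes}, with $\tr V\le4\gamma^2b^2Td/\sigma^2$. Choose $b=h$ and $\tau=cr$ with a small $c\le c_0$. Since $r^2h^2T=1$, we have $\tau^2\tr V\le d/2$, and the lemma gives (i). If $T\le d/2$, the choice $b=1$, $\tau=c_0$ gives (iii).

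\emph{Part (ii).} We add to each component an oscillation whose phase is tied to the unknown minimizer. Take
\[
b=\bar h,\qquad\tau=\frac{c_0\bar r}{4\sqrt\Lambda},\qquad\omega=\frac{C_4\Lambda}{\bar r},\qquad\varepsilon=c_1\omega^{-\beta},
\]
where $C_4\ge1$ is specified below, and set
\[
g_{\theta,\varphi}(x)=g_\theta(x)-\varepsilon\cos(\omega x-\varphi).
\]
For $\varphi_0\in\{0,\pi\}$, let $\Pi_{\varphi_0}$ be the law of the random function
\[
f(\bx)=\sum_{j=1}^dg_{\theta_j,\,\omega\theta_j+\varphi_0}(x_j),\qquad\theta_1,\dots,\theta_d\ \text{ i.i.d. }\mathcal N(0,\tau^2).
\]
Since $\omega\ge1$, the cosine term changes the second derivative by at most $c_1$ and the H\"older constant by at most $2c_1$. Its derivative vanishes at $x_j=\theta_j$. We take $c_1=\min((\bar L-\alpha)/4,L/4)$. Then, on the event $\max_j|\theta_j|\le c_0\bar r$, which has probability at least $1-2dT^{-8}$,
\begin{equation}\label{eq:fuzzy}
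f\in\cA_d^{\rm sc}\qquad\text{and}\qquad f^*=-\frac\gamma2\|\bth\|^2-d\varepsilon\cos\varphi_0 .
\end{equation}

We show that no strategy distinguishes $\Pi_0$ from $\Pi_\pi$. Fix the seed and $y_1,\dots,y_T$. This fixes the query points, and the likelihood of $f$ is proportional to $\exp(-\sum_t(y_t-f(\bz_t))^2/(2\sigma^2))$. Fix also all components of $f$ except the $j$-th, and let the latter be $g_{\theta,\varphi}$ with $\theta$ and $\varphi$ free. Denote by $G_\varphi(\theta)$ the product of the likelihood and the $\mathcal N(0,\tau^2)$ density of $\theta$. It is $2\pi$-periodic in $\varphi$. For fixed $\varphi$, it is proportional to a Gaussian density in $\theta$ whose variance $s^2$ satisfies
\[
s^{-2}\le\tau^{-2}+4\gamma^2\bar h^2T/\sigma^2\le C\Lambda/\bar r^2 .
\]
Choose $C_4$ so that $\omega^2s^2/2\ge3\Lambda$. The change of variable $\varphi=\omega\theta+\varphi_0$ gives
\[
\int_\R G_{\omega\theta+\varphi_0}(\theta)\,d\theta
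=\frac1{2\pi}\int_0^{2\pi}\bigg[\frac{2\pi}\omega\sum_{n\in\mathbb Z}G_\varphi\Big(\frac{\varphi-\varphi_0+2\pi n}\omega\Big)\bigg]d\varphi .
\]
By the Poisson summation formula, the expression in brackets equals $\int_\R G_\varphi(\theta)\,d\theta$ up to a relative error of at most
\[
2\sum_{m\ge1}e^{-m^2\omega^2s^2/2}\le3T^{-3}.
\]
The integral $\int_\R G_\varphi$ does not depend on $\varphi_0$. Hence switching $\varphi_0$ in one coordinate changes the marginal density of the data, at every point, by a factor of at most $(1+3T^{-3})/(1-3T^{-3})$. We switch the $d\le T$ coordinates one at a time. For large $T$, the marginal densities under $\Pi_0$ and $\Pi_\pi$ are then within a factor $2$ of each other. Consequently, the two error probabilities of any test between them sum to at least $1/2$.

By \eqref{eq:scales}, $d\varepsilon$ is a constant multiple of the bound claimed in (ii). If $d\varepsilon\le10\gamma\sqrt d\,r^2$, then (ii) follows from (i). Assume the opposite. We have $\tau\le r$ and $\Var\|\bth\|^2=2d\tau^4$. By Chebyshev's inequality, with probability at least $9/10$ both \eqref{eq:fuzzy} and
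\[
\frac\gamma2\big|\|\bth\|^2-d\tau^2\big|\le\frac{d\varepsilon}2
\]
hold. Let $\hat M$ be an estimator with maximal risk $\cR$ on $\cA_d^{\rm sc}$. The test that decides $\varphi_0=0$ when $\hat M\le-\gamma d\tau^2/2$ has each error probability at most $1/10+4\cR^2/(d\varepsilon)^2$. Therefore $\cR^2\ge\frac3{80}(d\varepsilon)^2$, which proves (ii). \hfill$\square$

\medskip
The bound on the optimization error quoted in Remark~\ref{rem:opt} follows from the family used for (i), with $b=h$ and $\theta_j=\pm cr$. Changing one sign changes $f$ by at most $4\gamma crh=4\gamma cT^{-1/2}$. For small $c$, the Kullback-Leibler divergence between the two laws of the data is then at most $1/2$ under any strategy. Assouad's lemma gives a worst case squared error of order at least $dr^2$ for the minimizer, and strong convexity turns it into a bound on the optimization error.

\medskip
\noindent{\it Proof of Theorem \ref{thm:general}.}
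We apply Lemma~\ref{lem:bayes} to the radial construction of \cite{Zhang}. Let $b=(d^2/T)^{1/(2\beta)}\le1$, $\tau=cb^{\beta-1}/\sqrt d$ and
\[
f_{\bth}(\bx)=\frac\gamma2\|\bx\|^2-\gamma\langle\bth,\bx\rangle\,\zeta(\|\bx\|^2/b^2),\qquad\bth\in[-\tau,\tau]^d .
\]
For a unit vector $\bu$, the chain rule shows that each derivative of $\bx\mapsto\langle\bu,\bx\rangle\zeta(\|\bx\|^2)$ is bounded in the operator norm independently of $d$. Since $\|\bth\|\le cb^{\beta-1}$, it follows for small $c$ that $f_{\bth}\in\mathcal G_d$, with minimizer $\bth$ and minimum $-\gamma\|\bth\|^2/2$. Here $\tr V\le2\gamma^2b^2T/\sigma^2$, so that $\tau^2\tr V\le d/2$ for small $c$. Lemma~\ref{lem:bayes} bounds the risk from below by a constant multiple of
\[
\sqrt d\,\tau^2=c^2\,d^{\frac32-\frac2\beta}\,T^{-\frac{\beta-1}\beta},
\]
as claimed. \hfill$\square$

\end{document}
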